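# A sharp noise threshold for global minimization of bivalent quadratic programs with random linear terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quadratic minimization with binary constraints when the Hessian is arbitrary and the linear coefficients are independent random variables with bounded densities. Let $\kappa$ be the largest Gershgorin radius of the Hessian, weighted by the density bounds and the side lengths of the box. For every fixed $\kappa<1$ we prove that, with high probability, global optimality is completely characterized by a subgradient condition with blocks of size $O(\log n)$. With high probability, a deterministic algorithm then finds the exact minimizer and this certificate in polynomial time. No sparsity or sign pattern is assumed. The constant 1 is sharp. For every efficiently samplable noise distribution with bounded density, the class of instances with $\kappa\le\kappa_0$ admits no such algorithm when $\kappa_0>1$, unless NP = RP. The same threshold holds for box constraints when the diagonal of the Hessian is non-positive.

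**Keywords** Quadratic optimization · Global optimality conditions · Bivalent programs · Smoothed analysis · Persistency · Computational threshold

**AMS subject classification** 90C20 · 90C26 · 90C46 · 68Q17 · 68Q87

## 1 Introduction

Our model problem is the bivalent quadratic program

$$\text{(BQP)}\qquad \min\ f(x):=\tfrac12x^{\mathrm T}Ax+a^{\mathrm T}x\quad\text{s.t.}\quad x\in S_{\mathrm B}:=\prod_{i=1}^n\{u_i,v_i\},$$

where $A=(a_{ij})$ is symmetric and $w_i:=v_i-u_i>0$. It contains the max-cut problem and the ground state problem for Ising models. Beck and Teboulle [1] gave a spectral condition under which a feasible point is globally optimal. Jeyakumar, Rubinov and Wu [2] extended it by means of separable quadratic minorants, called $L$-subgradients, and showed that their condition is also necessary when $A$ is diagonal. No efficiently checkable certificate can exist for all instances unless NP = coNP. We therefore ask how much randomness in the linear term makes such a certificate available for *every* Hessian.

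We use the following model of smoothed analysis (see [3, 4]).

**(H)** The data $A,u,v$ are deterministic. The coefficients $a_1,\dots,a_n$ are independent, and $a_i$ has a density bounded by $\rho_i$.

Thus $a$ may be any fixed vector plus independent noise. Define

$$\kappa:=\max_j\ w_j\sum_{i\ne j}\rho_i|a_{ij}|. \tag{1}$$

Strong noise is known to help on sparse graphs. The closest earlier result is that of Gamarnik, Goldberg and Weber [5]. For graphs of maximum degree $\Delta$, with node rewards uniform on $[-I_1,I_1]$ and edge rewards uniform on $[-I_2,I_2]$, they obtained an additive approximation scheme when $I_1>\frac52(\Delta-1)^2I_2$. Helmuth et al. [6] approximated Ising partition functions on sparse graphs under sufficiently strong random fields, and left moderate fields open. Exact methods based on fixing variables were studied for lattices in [7] and for sparse network games in [8]. These works do not determine a critical noise level, and their guarantees do not cover general dense matrices.

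We show that the critical level is $\kappa=1$. Under (H), our results are as follows.

1. If $\kappa<1$, then with probability at least $1-\delta$ a subgradient condition with blocks of size at most $\lceil5(1-\kappa)^{-2}\ln(3n/\delta)\rceil$ is necessary and sufficient for global optimality (Theorem 3.1).
2. If $\kappa$ is at most a fixed constant below 1, a deterministic algorithm always returns a global minimizer. With probability at least $1-\delta$ it does so, with a certificate, in time polynomial in the input length and $1/\delta$ (Theorem 4.1). The degree of the polynomial depends on the constant.
3. Fix $\kappa_0>1$ and an efficiently samplable noise distribution with bounded density. Unless NP = RP, no polynomial-time algorithm solves every instance with $\kappa\le\kappa_0$ with inverse polynomial probability, even up to an error of a small constant times $n$ (Theorem 5.1).

For example, on $\{-1,1\}^n$ with Gaussian noise of standard deviation $\sigma$, the threshold is

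$$\sigma=\sqrt{2/\pi}\ \max_j\sum_{i\ne j}|a_{ij}|.$$

In the uniform model of [5], conditioning on the edge rewards gives $\kappa\le2\Delta I_2/I_1$. So we obtain certified exact solutions as soon as $I_1>2\Delta I_2$.

Our certificates are built from partial assignments that remain optimal whatever the other variables do. This is the classical idea of persistency [9–11], and the boundary test we use is close to that of [12]. The main new ingredient is Proposition 3.1. It bounds the set of variables that no such assignment fixes by a branching process, with no loss in the constant and regardless of the signs in $A$. It is in the spirit of the tree-graph inequalities of [13], and its proof removes one variable at a time, as do the recursions in [5, 14]. The hardness proof adapts the two-phase gadget method of Sly [15], in the form with weakly coupled cliques used in [16]. The two phases are those of the mean-field random-field model [17].

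Section 2 develops the optimality condition and its deterministic properties. Section 3 proves that the condition is necessary, with high probability, below the threshold. Section 4 gives the algorithm and treats box constraints. Section 5 proves hardness above the threshold, and Section 6 lists open questions.

## 2 *L*-Subdifferentials and stable assignments

Nothing in this section is random. We write $[n]=\{1,\dots,n\}$ and $e=(1,\dots,1)^{\mathrm T}$. Let $L_K$ be the set of quadratic functions whose Hessian is block diagonal, after a permutation of the variables, with blocks of order at most $K$. The class used in [2] is $L_1$. We call $l\in L_K$ an *$L_K$-subgradient of $f$ at $\bar x$ relative to $S_{\mathrm B}$* if

$$f(x)-f(\bar x)\ge l(x)-l(\bar x),\qquad\forall x\in S_{\mathrm B}.$$

In [2] this inequality is required on all of $\mathbb R^n$.

Let $\bar x\in S_{\mathrm B}$. Put $\tilde x_i=-1$ if $\bar x_i=u_i$, and $\tilde x_i=1$ otherwise. Given an ordered partition $T_1,\dots,T_m$ of $[n]$, define

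$$q_i:=\sum_{j\in T_{k+1}\cup\dots\cup T_m}w_j\max\{0,-\tilde x_i\tilde x_ja_{ij}\},\qquad i\in T_k.$$

Let $Q$ be obtained from $A$ by setting the entries between different blocks to zero and subtracting $\operatorname{diag}(2q_i/w_i)$.

**Proposition 2.1.** *If every block has at most $K$ elements, then*

$$l(x):=(A\bar x+a)^{\mathrm T}(x-\bar x)+\tfrac12(x-\bar x)^{\mathrm T}Q(x-\bar x)$$

*is an $L_K$-subgradient of $f$ at $\bar x$ relative to $S_{\mathrm B}$.*

*Proof* Let $x\in S_{\mathrm B}$ and $d=x-\bar x$, so that $d_i\in\{0,-\tilde x_iw_i\}$. For $i\in T_k$,

$$\sum_{j\in T_{k+1}\cup\dots\cup T_m}a_{ij}d_id_j\ge-q_i|d_i|=-q_id_i^2/w_i. \tag{2}$$

Summing over $i$ gives $d^{\mathrm T}Ad\ge d^{\mathrm T}Qd$. □

For a subset $D$ of a block, let

$$H(D):=\tfrac12\sum_{i,j\in D}\tilde x_i\tilde x_jw_iw_ja_{ij}-\sum_{i\in D}w_i\big(\tilde x_i(A\bar x+a)_i+q_i\big).$$

Our optimality condition at $\bar x$ is the following.

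**(C$_K$)** There is an ordered partition of $[n]$ into blocks of size at most $K$ such that $H(D)>0$ for every non-empty subset $D$ of every block.

Given the partition, this is a list of at most $n2^K$ explicit inequalities.

**Theorem 2.1.** *If (C$_K$) holds at $\bar x\in S_{\mathrm B}$, then $\bar x$ is the unique global minimizer of (BQP). Moreover, every other feasible point can be strictly improved by changing at most $K$ coordinates.*

*Proof* Let $x\ne\bar x$ be feasible, and let $D_k=\{i\in T_k:x_i\ne\bar x_i\}$. With $H(\emptyset)=0$, Proposition 2.1 gives

$$f(x)-f(\bar x)\ge l(x)-l(\bar x)=\sum_kH(D_k)>0.$$

Now take the least $k$ with $D_k\ne\emptyset$, and reset the coordinates in $D_k$ to those of $\bar x$. By (2), this lowers $f$ by at least $H(D_k)>0$. □

To construct partitions, substitute $x_i=u_i+w_iy_i$ with $y\in\{0,1\}^n$. Up to a constant, $f$ becomes

$$g(y)=\sum_{i<j}c_{ij}y_iy_j+\sum_ih_iy_i,$$

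where $c_{ij}=w_iw_ja_{ij}$ for $i\ne j$, $c_{ii}=0$, and $h_i=w_i\big(a_i+(Au)_i+\frac12a_{ii}w_i\big)$.

A *system* on $V\subseteq[n]$ is a family $J=(J_i)_{i\in V}$ of non-empty compact intervals. Inclusion of systems is understood coordinatewise. The system on $[n]$ whose intervals are all $\{0\}$ is denoted by $O$. We write $c[0,1]=\{cs:0\le s\le1\}$. For $T\subseteq V$, a vector $t\in\mathbb R^T$ is *admissible* for $(T,J)$ if

$$t_i\in h_i+J_i+\sum_{j\in V\setminus T}c_{ij}[0,1],\qquad\forall i\in T.$$

An assignment $z\in\{0,1\}^T$ is *stable for $J$* if, for every admissible $t$, it is the unique minimizer over $\{0,1\}^T$ of

$$g_{T,t}(y):=\sum_{i<j,\ i,j\in T}c_{ij}y_iy_j+\sum_{i\in T}t_iy_i.$$

The empty assignment is stable.

We need two ways of removing variables. For $F\subseteq V$ and $\zeta\in\{0,1\}^F$, let $J^\zeta$ be the system on $V\setminus F$ with intervals $J_i+\sum_{j\in F}c_{ij}\zeta_j$. When $F=\{j\}$ and $\zeta_j=\sigma$, we write $J^{j\to\sigma}$. Let $J^{j\to*}$ be the system on $V\setminus\{j\}$ with intervals $J_i+c_{ij}[0,1]$.

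**Lemma 2.1.** *Let $J$ be a system on $V$.*

*1°. Let $z\in\{0,1\}^T$ be stable, let $T\subseteq T'\subseteq V$, and let $t$ be admissible for $(T',J)$. Then every minimizer of $g_{T',t}$ extends $z$.*

*2°. There is a largest stable assignment, of which every stable assignment is a restriction. We denote the complement of its domain in $V$ by $U(J)$.*

*3°. If $J\subseteq J'$, every assignment stable for $J'$ is stable for $J$. Hence $U(J)\subseteq U(J')$.*

*4°. If $z\in\{0,1\}^T$ is stable for $J$ and agrees with $\zeta\in\{0,1\}^F$ on $T\cap F$, then $z|_{T\setminus F}$ is stable for $J^\zeta$.*

*5°. Let $\zeta$ be a restriction of an assignment $z$ stable for $J$. If $z'$ is stable for $J^\zeta$, then $z\cup z'$ is well defined and stable for $J$. Moreover, $U(J)=U(J^\zeta)$.*

*6°. An assignment whose domain avoids $j$ is stable for $J$ if and only if it is stable for $J^{j\to*}$. Hence, if $j\in U(J)$, then $U(J)=\{j\}\cup U(J^{j\to*})$.*

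*Proof* 1°. If $y$ minimizes $g_{T',t}$, then $y|_T$ minimizes $g_{T,t'}$, where $t'_i=t_i+\sum_{j\in T'\setminus T}c_{ij}y_j$. This $t'$ is admissible for $(T,J)$, so $y|_T=z$.

2°. Apply 1° to the union of the domains of two stable assignments. Every minimizer extends both. So they are compatible and their union is stable.

3°. Every vector admissible for $(T,J)$ is admissible for $(T,J')$.

4°. Let $t$ be admissible for $(T\setminus F,J^\zeta)$. The numbers $t_i-\sum_{j\in T\cap F}c_{ij}\zeta_j$, $i\in T\setminus F$, extend to a vector $t'$ admissible for $(T,J)$. Up to a constant, $g_{T\setminus F,t}$ is the restriction of $g_{T,t'}$ to the face on which $y=\zeta$ on $T\cap F$. This face contains the unique minimizer $z$.

5°. Let $F,T,T'$ be the domains of $\zeta,z,z'$. Let $y$ minimize $g_{T\cup T',t}$ with $t$ admissible. By 1°, $y|_T=z$, and so $y|_F=\zeta$. Therefore the vector $t'_i=t_i+\sum_{j\in T\setminus T'}c_{ij}y_j$ is admissible for $(T',J^\zeta)$. Since $y|_{T'}$ minimizes $g_{T',t'}$, it equals $z'$. This proves the first assertion. The second follows from it and 4°, with $z$ the largest stable assignment.

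6°. The two systems have the same admissible vectors for any such domain. □

We say that $j\notin U(J)$ *has value $\sigma$ for $J$* if the largest stable assignment gives it that value. The next lemma describes the effect of enlarging one interval.

**Lemma 2.2.** *Let $J'$ be obtained from $J$ by moving one endpoint of $J_j$ outwards by $\varepsilon$. Put $\sigma=0$ for the left endpoint and $\sigma=1$ for the right endpoint. There is an interval $\Lambda$ of length $\varepsilon$, not depending on $h_j$, with the following properties. If $h_j\notin\Lambda$, then $U(J')=U(J)$. If $h_j\in\Lambda$, then $j$ has value $\sigma$ for $J$, and*

$$U(J)=U(J^{j\to\sigma}),\qquad U(J')=\{j\}\cup U(J^{j\to*}). \tag{3}$$

*Proof* An assignment $z\in\{0,1\}^T$ is stable exactly when, for each non-empty $D\subseteq T$, flipping the coordinates in $D$ increases $g_{T,t}$ for all admissible $t$. The increase is affine in $t$. The coefficient of $t_i$ is $1-2z_i$ for $i\in D$, and zero otherwise.

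Suppose $j\in T$ and $z_j=0$. The admissible vectors form a box. So each of these conditions either does not involve $(h_j,J_j)$, or is a strict lower bound on $h_j+\min J_j$. Taking the union over all such $(T,z)$, we find a real number $\alpha$, not depending on $(h_j,J_j)$, such that

$$j\text{ has value }0\iff h_j+\min J_j>\alpha.$$

Similarly, $j$ has value 1 if and only if $h_j+\max J_j<\alpha'$, where $\alpha'$ does not depend on $(h_j,J_j)$.

Let $\Lambda$ be the set of $h_j$ for which $j$ has value $\sigma$ for $J$ but not for $J'$. It is an interval of length $\varepsilon$.

*Case 1* Let $h_j\notin\Lambda$. The condition for the value $1-\sigma$ is the same for both systems. So either $j$ has the same value for both, or it lies in $U(J)\cap U(J')$. The systems obtained by removing $j$ do not involve $J_j$. Hence $U(J')=U(J)$ by Lemma 2.1, 5° and 6°.

*Case 2* Let $h_j\in\Lambda$. By Lemma 2.1, 3°, $j$ cannot have value $1-\sigma$ for $J'$. So $j\in U(J')$, and (3) follows from 5° and 6°. □

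**Lemma 2.3.** *Let $T_1,\dots,T_m$ be an ordered partition of $[n]$ into blocks of size at most $K$. Suppose that the restriction of $\bar y\in\{0,1\}^n$ to $T_1\cup\dots\cup T_k$ is stable for $O$ for every $k$. Then this partition satisfies (C$_K$) at the corresponding point $\bar x$.*

*Proof* Fix $k$ and put $F=T_1\cup\dots\cup T_k$. Choose $t$ admissible for $(F,O)$ so that each $(1-2\bar y_i)t_i$ is as small as possible. Since $1-2\bar y_i=-\tilde x_i$, for $i\in T_k$ we have

$$(1-2\bar y_i)\Big(t_i-h_i-\sum_{j\notin F}c_{ij}\bar y_j\Big)=\sum_{j\notin F}\min\{0,\tilde x_i\tilde x_jc_{ij}\}=-w_iq_i.$$

Thus flipping a non-empty $D\subseteq T_k$ changes $g_{F,t}$ by the corresponding change of $f$ minus $\sum_{i\in D}w_iq_i$. This equals $H(D)$, and it is positive by stability. □

**Example 2.1.** Minimize $-4x_1x_2-x_2x_3+3x_1+3x_2+\frac1{20}x_3$ over $\{0,1\}^3$, and let $\bar x=0$. For $T_1=\{1,2\}$ and $T_2=\{3\}$ we have $q=(0,1,0)^{\mathrm T}$. The values of $H$ on $\{1\},\{2\},\{1,2\},\{3\}$ are $3,2,1,\frac1{20}$. So (C$_2$) holds.

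The condition of [2, Theorem 3.1] asks for a diagonal matrix $Q'$ with

$$A-Q'\succeq0,\qquad \tilde x_i(A\bar x+a)_i\le\tfrac12Q'_{ii}w_i\quad(i\in[n]). \tag{4}$$

Here it would give $1\le Q'_{22}Q'_{33}\le\frac35$, so it fails.

## 3 Necessary and sufficient conditions below the threshold

In this section and the next we assume (H), and we fix $\mu\in(0,\frac12]$ with $\kappa\le1-2\mu$. The $h_i$ are independent, with densities bounded by $\phi_i:=\rho_i/w_i$. Almost surely $g$ has a unique minimizer, that is, $U(O)=\emptyset$. Define

$$b_{ij}:=\phi_i|c_{ij}|,\qquad B:=(b_{ij}),\qquad\lambda:=\mu^2,\qquad\theta:=1-\tfrac32\mu.$$

By (1), every column sum of $B$ is at most $1-2\mu$. So the vector $\pi:=\sum_{k\ge0}(B/\theta)^ke$ is well defined, and

$$\pi\ge e,\qquad B\pi\le\theta\pi,\qquad\sum_i\pi_i\le2n/\mu. \tag{5}$$

Since $\mu-\mu^2\le\ln(1+\mu)$, we also have

$$(1+\lambda)\exp\big((1-2\mu)\mu\big)\le1+\mu\le\tfrac32. \tag{6}$$

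We record inclusion probabilities in the real algebra generated by commuting symbols $X_1,\dots,X_n$ with $X_i^2=0$. Its elements have the form $Y=\sum_{I\subseteq[n]}Y_I\prod_{i\in I}X_i$, and inequalities between them are coefficientwise. Put

$$\|Y\|:=\sum_I|Y_I|\lambda^{|I|},\qquad\|Y\|_p:=\sum_{I\ni p}|Y_I|\lambda^{|I|}\quad(p\in[n]).$$

Then $\|YY'\|\le\|Y\|\|Y'\|$ and $\|YY'\|_p\le\|Y\|_p\|Y'\|+\|Y\|\|Y'\|_p$. Hence $\|\exp Y\|\le\exp\|Y\|$ and $\|\exp Y\|_p\le\|Y\|_p\exp\|Y\|$.

The equation in the next lemma is that of a branching process in which an individual of type $j$ has a Poisson number of children of type $i$, with mean $b_{ij}$.

**Lemma 3.1.** *There are elements $M_1,\dots,M_n\ge0$ with zero constant term such that, for all $j$ and $p$,*

$$1+M_j=(1+X_j)\exp\Big(\sum_ib_{ij}M_i\Big),\qquad\|M_j\|\le\mu,\qquad\sum_i\pi_i\|M_i\|_p\le2\pi_p.$$

*Proof* Iterate the equation, starting from $M_j=0$. The iterates increase and have zero constant term. By (6), their norms never exceed $\mu$. So they converge to a solution with $\|M_j\|\le\mu$.

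Put $d_j=\|M_j\|_p$. The product rule and (6) give

$$d_j\le\tfrac32\lambda\,\mathbf 1_{\{j=p\}}+(1+\mu)\sum_ib_{ij}d_i.$$

Multiply by $\pi_j$ and sum over $j$. Using (5) and $(1+\mu)\theta\le1-\mu/2$, we obtain $\sum_j\pi_jd_j\le3\lambda\pi_p/\mu\le2\pi_p$. □

For $r\in\mathbb R^n_+$ let $Z(r):=\exp(\sum_jr_jM_j)$. Then $Z(r)\ge1$, $Z$ is non-decreasing, and $Z(r+r')=Z(r)Z(r')$. For deterministic systems $J^\circ\subseteq J$ on $V$, define

$$\Phi(J^\circ,J):=\mathbb E\prod_{i\in U(J)\setminus U(J^\circ)}(1+X_i).$$

Its coefficient indexed by $I$ is the probability that $I\subseteq U(J)\setminus U(J^\circ)$. Let $r(J^\circ,J)$ have entries $\phi_i(|J_i|-|J_i^\circ|)$ for $i\in V$ and zero elsewhere, where $|J_i|$ denotes length.

**Proposition 3.1.** *Let $J^\circ\subseteq J\subseteq J'$ be deterministic systems on $V$. Put $r=r(J^\circ,J)$ and $r'=r(J^\circ,J')$. Then*

$$\Phi(J^\circ,J')-\Phi(J^\circ,J)\le Z(r')-Z(r). \tag{7}$$

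*In particular, $\Phi(J^\circ,J')\le Z(r')$.*

*Proof* The last assertion is the case $J=J^\circ$. We prove (7) by induction on $|V|$, the case $V=\emptyset$ being trivial. Both sides telescope along increasing chains of systems. So we may assume that $J$ and $J'$ are as in Lemma 2.2.

The systems $(J^\circ)^{j\to\sigma}\subseteq J^{j\to\sigma}\subseteq J^{j\to*}$ on $V\setminus\{j\}$ are deterministic. Write $U^\circ\subseteq U^\sigma\subseteq U^*$ for their sets $U(\cdot)$, and put

$$\Pi_\sigma=\prod_{i\in U^\sigma\setminus U^\circ}(1+X_i),\qquad\Pi_*=\prod_{i\in U^*\setminus U^\circ}(1+X_i).$$

These do not depend on $h_j$, and $0\le\Pi_\sigma\le\Pi_*$.

If $h_j\in\Lambda$, then $j$ has value $\sigma$ for $J$, and hence for $J^\circ$. Thus $U(J^\circ)=U^\circ$ by Lemma 2.1, 5°. Conditionally on the other coefficients, the event $h_j\in\Lambda$ has probability at most $\phi_j\varepsilon$. Therefore Lemma 2.2 gives

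$$\begin{aligned}\Phi(J^\circ,J')-\Phi(J^\circ,J)&=\mathbb E\big[\mathbf 1_{\{h_j\in\Lambda\}}\big((1+X_j)\Pi_*-\Pi_\sigma\big)\big]\\&\le\phi_j\varepsilon\big(\mathbb E[\Pi_*-\Pi_\sigma]+X_j\,\mathbb E\Pi_*\big).\end{aligned}$$

Let $b^j$ be the $j$th column of $B$. Obtain $\hat r$ and $\hat b$ from $r$ and $b^j$ by setting the entries outside $V\setminus\{j\}$ to zero. Then

$$r\big((J^\circ)^{j\to\sigma},J^{j\to\sigma}\big)=\hat r,\qquad r\big((J^\circ)^{j\to\sigma},J^{j\to*}\big)=\hat r+\hat b.$$

By the induction hypothesis,

$$\mathbb E[\Pi_*-\Pi_\sigma]\le Z(\hat r)\big(Z(\hat b)-1\big)\le Z(r)\big(Z(b^j)-1\big),\qquad\mathbb E\Pi_*\le Z(r)Z(b^j).$$

By Lemma 3.1, the left side of (7) is therefore at most

$$\phi_j\varepsilon Z(r)\big((1+X_j)Z(b^j)-1\big)=\phi_j\varepsilon Z(r)M_j\le Z(r)\big(\exp(\phi_j\varepsilon M_j)-1\big)=Z(r')-Z(r).\qquad\square$$

**Corollary 3.1.** *For every deterministic system $J$ on $V$, every $j\in V$, $\sigma\in\{0,1\}$ and $K\ge1$,*

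$$\mathbb P\big(|U(J^{j\to*})\setminus U(J^{j\to\sigma})|\ge K\big)\le\tfrac32(1+\lambda)^{-K}.$$

*Proof* Let $s$ be the size of this set. By Proposition 3.1, Lemma 3.1 and (6),

$$\mathbb E(1+\lambda)^s=\|\Phi(J^{j\to\sigma},J^{j\to*})\|\le\|Z(b^j)\|\le\tfrac32.$$

Apply Markov's inequality. □

**Theorem 3.1.** *Assume (H) and $\kappa<1$. Let $\delta\in(0,1)$ and*

$$K=\big\lceil5(1-\kappa)^{-2}\ln(3n/\delta)\big\rceil.$$

*With probability at least $1-\delta$, the following statements are equivalent for every $\bar x\in S_{\mathrm B}$.*

*1°. $\bar x$ is a global minimizer of (BQP).*

*2°. Condition (C$_K$) holds at $\bar x$.*

*3°. No feasible point that differs from $\bar x$ in at most $K$ coordinates has a smaller value.*

*Proof* By Theorem 2.1, it suffices to show that (C$_K$) holds at the global minimizer with probability at least $1-\delta$. Take $\mu=(1-\kappa)/2$.

Let $J^{[0]}=O$ and $J^{[k]}=(J^{[k-1]})^{k\to*}$ for $k=1,\dots,n$. Let $F_k$ be the domain of the largest stable assignment for $J^{[k]}$. By Lemma 2.1, 6°, these assignments are stable for $O$. Almost surely they are restrictions of the unique minimizer, and

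$$\emptyset=F_n\subseteq F_{n-1}\subseteq\dots\subseteq F_0=[n].$$

If $k\notin F_{k-1}$, then $F_{k-1}=F_k$. Otherwise $k$ has some value $\sigma$ for $J^{[k-1]}$, and Lemma 2.1, 5° gives

$$F_{k-1}\setminus F_k=\{k\}\cup\Big(U(J^{[k]})\setminus U\big((J^{[k-1]})^{k\to\sigma}\big)\Big).$$

Apply Corollary 3.1 to all $2n$ pairs $(k,\sigma)$. All these differences have size at most $K$, except with probability at most $3n(1+\lambda)^{-K}$. This is at most $\delta$, because $\ln(1+\lambda)\ge\frac78\lambda\ge(1-\kappa)^2/5$. Now apply Lemma 2.3 to the non-empty differences, taken in the order $k=n,\dots,1$. □

The next example shows that, for each fixed $\kappa\in(0,1)$, the order $\log n$ in (C$_K$) cannot be reduced and the diagonal condition (4) does not suffice.

**Example 3.1.** Fix $\gamma\in(0,\frac12)$, let $n$ be large, and put $k=\lfloor\ln n/(2\ln(4/\gamma))\rfloor$. On $\{0,1\}^n$ take the sum of $\lfloor n/k\rfloor$ independent copies of

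$$\frac\gamma2\sum_{i<k}(x_i+x_{i+1}-2x_ix_{i+1})+\sum_{i\le k}\xi_ix_i$$

in disjoint sets of variables. The $\xi_i$ are independent and uniform on $[-\frac12,\frac12]$, and any remaining variables have only such a linear term. Then $\kappa=2\gamma$.

In a given copy, all partial sums $\xi_1+\dots+\xi_i$ lie in $(-\gamma/8,\gamma/8)$ with probability $(\gamma/4)^k\ge n^{-1/2}$. So, with probability tending to one, some copy has this property. Summation by parts shows that the minimizer is constant on that copy.

Suppose that the first block meeting this copy does not contain all of it. Let $D$ be a maximal run of consecutive indices of the copy in that block. It has $s\in\{1,2\}$ boundary edges, and

$$H(D)<\gamma s/2+\gamma/4-\gamma s<0.$$

Hence (C$_K$) requires $K\ge k$.

Also with probability tending to one, some copy has $\xi_2>\gamma$ and $|\xi_1+\gamma/2|<\gamma^2/4$. In that copy the minimizer satisfies $\bar x_2=0$, $|(A\bar x+a)_1|<\gamma^2/4$ and $|(A\bar x+a)_2|<1$. Condition (4) would then give $\gamma^2\le Q'_{11}Q'_{22}<\gamma^2$.

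## 4 Computing the minimizer and its certificate

Trying all blocks of logarithmic size takes time $n^{O(\log n)}$. We now show that polynomially many blocks suffice.

Let $A,u,v,\rho,\mu$ be rational, with total encoding length $\mathcal L$. Then $\pi$ is computable in polynomial time. The algorithm reads $a$ only through sign tests of expressions $\sum_{i\in D}\pm h_i+c$ with $c$ rational. We count such a test as one step, and discuss precision after Theorem 4.1.

The algorithm maintains an assignment $\zeta$ that is stable for $O$. Let $R$ be the set of indices outside its domain. A non-empty set $T\subseteq R$ is *fixable* if some $z\in\{0,1\}^T$ is stable for $O^\zeta$. This can be decided by at most $4^{|T|}$ sign tests, as in the proof of Lemma 2.2. To *fix* $T$ is to replace $\zeta$ by $\zeta\cup z$, which is again stable by Lemma 2.1, 5°.

Fix an integer $K\ge1$. For $\ell=0,\dots,K$, put

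$$\tau_\ell=2^{-\ell},\qquad J^{(\ell)}_i=[-\tau_\ell\pi_i/\phi_i,\ \tau_\ell\pi_i/\phi_i]\quad(i\in[n]),\qquad U_\ell=U(J^{(\ell)}).$$

The sets $U_\ell$ are used only in the analysis. Write $b(i,P)=\sum_{j\in P}b_{ij}$. An index $i\notin P$ is an *$\ell$-candidate* for a non-empty set $P$ if

$$b(i,P)>\tau_\ell\pi_i|P|/K. \tag{8}$$

A pair $(p,T)$ with $p\in T$ and $|T|\le K$ is *$\ell$-linked* if the following procedure reaches $T$: start from $P=\{p\}$, and repeatedly add the least $\ell$-candidate for $P$ that belongs to $T$.

Deleting the last element added leaves an $\ell$-linked pair. So the $\ell$-linked pairs with $T\subseteq R$ can be listed by increasing size, in polynomial time per pair.

**Lemma 4.1.** *Let $J\supseteq J^{(\ell)}$ be a system on $[n]$, and suppose that $T_0:=R\setminus U(J)$ is non-empty.*

*1°. If $\ell=0$, every singleton in $T_0$ is fixable.*

*2°. If $|T_0|\le K$, there is an $\ell$-linked pair $(p,T)$ such that $T\subseteq T_0$ is fixable.*

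*Proof* We first show that a non-empty $T\subseteq T_0$ is fixable whenever

$$b(i,T_0\setminus T)\le\tau_\ell\pi_i,\qquad\forall i\in T. \tag{9}$$

Let $z$ be the largest stable assignment for $J$. It is stable for $J^{(\ell)}$ and for $O$, so it is compatible with $\zeta$. Put $\zeta'=\zeta\cup z|_{T_0\setminus T}$. By Lemma 2.1, 4°, $z|_T$ is stable for $(J^{(\ell)})^{\zeta'}$. By (9),

$$\sum_{j\in T_0\setminus T}c_{ij}[0,1]\subseteq J_i^{(\ell)}+\sum_{j\in T_0\setminus T}c_{ij}z_j,\qquad\forall i\in T.$$

Hence every vector admissible for $(T,O^\zeta)$ is admissible for $(T,(J^{(\ell)})^{\zeta'})$. So $T$ is fixable.

1°. By (5), $b(i,[n])\le(B\pi)_i\le\pi_i$. Thus (9) holds.

2°. Choose a non-empty $T\subseteq T_0$ that is minimal with respect to inclusion subject to

$$b(i,T_0\setminus T)\le\tau_\ell\pi_i|T_0\setminus T|/K,\qquad\forall i\in T. \tag{10}$$

Such a set exists because $T_0$ satisfies (10). It satisfies (9), so it is fixable.

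Let $P$ be a non-empty proper subset of $T$. By minimality, some $i\in T\setminus P$ has

$$b(i,T_0\setminus T)+b(i,P)>\tau_\ell\pi_i\big(|T_0\setminus T|+|P|\big)/K.$$

Subtracting (10) gives (8). Hence $(p,T)$ is $\ell$-linked for every $p\in T$. □

**Lemma 4.2.** *For $1\le\ell\le K$, the expected number of $\ell$-linked pairs $(p,T)$ with $T\subseteq U_{\ell-1}$ is at most*

$$\frac{16n\tau_\ell}{\mu}\,\lambda^{-K}\exp(9K).$$

*Proof* Put $\nu=4\tau_\ell\sum_j\pi_jM_j$ and $\omega_i=\|\nu\|_i$. By Lemma 3.1, $0<\omega_i\le8\tau_\ell\pi_i$. Proposition 3.1 with $J^\circ=O$ gives

$$\mathbb P(T\subseteq U_{\ell-1})\le(\exp\nu)_T=\sum_{\mathcal P}\prod_{C\in\mathcal P}\nu_C, \tag{11}$$

where $\mathcal P$ ranges over the partitions of $T$. We sum these bounds by comparing them with the probabilities in an auxiliary random experiment.

Fix $p$. The experiment maintains a set $P$ of accepted indices, a set of rejected indices, and a family $\mathcal C$ of sets. Initially $P=\{p\}$, nothing is rejected, and $\mathcal C$ consists of one set $C\ni p$, chosen with probability $\lambda^{|C|}\nu_C/\omega_p$.

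While some $\ell$-candidate for $P$ has not been rejected, examine the least such index $i$, and put $s_i=|P|/K$.

- If $i$ lies in a member of $\mathcal C$, accept it.
- Otherwise make one random choice. With probability $1/(1+s_i\omega_i)$, reject $i$. For each $C\ni i$, with probability $s_i\lambda^{|C|}\nu_C/(1+s_i\omega_i)$, accept $i$ and add $C$ to $\mathcal C$.

Each index is examined at most once, so the experiment ends.

Let $(p,T)$ be $\ell$-linked, and let $\mathcal P$ be a partition of $T$. Consider the run in which examined indices outside $T$ are rejected, those in $T$ are accepted, and every chosen set is a part of $\mathcal P$. This run accepts the indices of $T$ in the order given by the definition of a linked pair. So it ends with $P=T$ and $\mathcal C=\mathcal P$.

In this run, the numbers $s_i$ of the accepted indices are distinct members of $\{1/K,\dots,K/K\}$. The product of any subfamily of them is at least $K!/K^K\ge\exp(-K)$. By (8), every examined index satisfies $s_i\omega_i\le8b(i,T)$. Since $\sum_ib(i,T)\le K$, the product of the denominators $1+s_i\omega_i$ is at most $\exp(8K)$. The run therefore has probability at least

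$$\omega_p^{-1}\lambda^K\exp(-9K)\prod_{C\in\mathcal P}\nu_C.$$

Distinct pairs $(T,\mathcal P)$ give distinct outcomes, so these probabilities sum to at most 1. By (11), the expected number of linked pairs with first entry $p$ and $T\subseteq U_{\ell-1}$ is at most $\omega_p\lambda^{-K}\exp(9K)$. Sum over $p$ and use (5). □

**Algorithm.** Let $\Gamma=\lceil2\exp(9)\rceil/\lambda$. For $K=1,\dots,n-1$, perform the following round, starting from the empty assignment.

- *Phase 0.* Fix fixable singletons until none remains.
- *Phase $\ell$, for $\ell=1,\dots,K$.* List the $\ell$-linked pairs $(p,T)$ with $T\subseteq R$. Abandon the round as soon as the list exceeds $n\Gamma^K$ entries. If some listed $T$ is fixable, fix it and repeat the phase. Otherwise end the phase.

As soon as $R=\emptyset$, return the corresponding point and the sets fixed in that round, in order. If no round succeeds, find a minimizer by enumeration and return it with the single block $[n]$.

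**Theorem 4.1.** *Assume (H), with $A,u,v,\rho$ rational, and let $\kappa\le1-2\mu$ for a given rational $\mu\in(0,\frac12]$. The algorithm always returns a global minimizer of (BQP). For every $\delta\in(0,1)$, with probability at least $1-\delta$ it stops within*

$$\Big(\frac n{\mu\delta}\Big)^{C\mu^{-2}\ln(1/\mu)}\mathcal L^{C}$$

*steps and returns a partition satisfying (C$_{K_\delta}$). Here $C$ is an absolute constant and*

$$K_\delta=\big\lceil2\mu^{-2}\ln(13n^2\mu^{-3}\delta^{-1})\big\rceil.$$

*Proof* If round $K$ succeeds, its partition satisfies (C$_K$) by Lemma 2.3. So the returned point is always a global minimizer.

Fix $K<n$. For each $\ell\ge1$, join $J^{(\ell)}$ to $J^{(\ell-1)}$ by a fixed increasing chain of $2n$ moves of single endpoints. Consider three events.

(a) In each of these $2nK$ moves, $U(\cdot)$ gains at most $K$ elements. By Lemma 2.2 and Corollary 3.1, this fails with probability at most $3nK(1+\lambda)^{-K}$.

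(b) For every $\ell\ge1$, at most $n\Gamma^K$ $\ell$-linked pairs have $T\subseteq U_{\ell-1}$. By Lemma 4.2 and Markov's inequality, this fails with probability at most $16\mu^{-1}2^{-K}$.

(c) $U_K=\emptyset$. By Proposition 3.1 and Lemma 3.1, $\mathbb P(p\in U_K)\le4\tau_K\pi_p/\lambda$. So this fails with probability at most $8n\mu^{-3}2^{-K}$.

All three events hold except with probability at most

$$13n^2\mu^{-3}(1+\lambda)^{-K}. \tag{12}$$

Suppose that they hold. We claim that phase $\ell$ ends with $R\subseteq U_\ell$. For $\ell=0$ this follows from Lemma 4.1, 1°.

Let phase $\ell\ge1$ begin with $R\subseteq U_{\ell-1}$. By (b), the round is not abandoned during this phase. If the phase ended with $R\not\subseteq U_\ell$, the chain would contain consecutive systems $J\subseteq J'$ with $R\subseteq U(J')$ and $R\not\subseteq U(J)$. By (a), $1\le|R\setminus U(J)|\le K$. Lemma 4.1, 2° would then provide a listed fixable set, a contradiction. This proves the claim, and by (c) the round succeeds.

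Round $K$ forms at most $K+n$ lists, so it always takes at most $(4\Gamma)^K\mathcal L^{O(1)}$ steps. If $K_\delta<n$, then (12) shows that the algorithm stops by round $K_\delta$ with probability at least $1-\delta$. If $K_\delta\ge n$, all rounds and the enumeration together take at most $(4\Gamma)^{K_\delta}\mathcal L^{O(1)}$ steps. In that case the single block $[n]$ satisfies (C$_{K_\delta}$) almost surely, by uniqueness of the minimizer. Since $\ln(4\Gamma)=O(\ln(1/\mu))$, the stated bound follows. □

For fixed $\mu$, the bound remains polynomial in the bit model. A sign test is determined by $\zeta$, $T$, $z$ and the flipped set $D$, so at most $7^n$ expressions can occur. Each has a density bounded by $\max_i\phi_i$. With probability at least $1-\delta$, all of them exceed $\delta/(2\cdot7^n\max_i\phi_i)$ in absolute value. It is then enough to read $\mathcal L^{O(1)}+O(\log(1/\delta))$ binary digits of each $a_i$ after the point.

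**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that $a_{ii}\le0$ for all $i$. Then the algorithm minimizes $f$ over the box $\prod_i[u_i,v_i]$ within the same bounds. A vertex satisfying (C$_K$) is the unique minimizer over the box.*

*Proof* Round the coordinates of a point $x$ of the box independently to $u_i$ or $v_i$, preserving their means. Since $a_{ii}\le0$, the expected value of $f$ is at most $f(x)$. So the two problems have the same optimal value. If $x$ is not a vertex, the rounded point takes at least two values with positive probability. Uniqueness therefore follows from Theorem 2.1. □

## 5 Hardness above the threshold

Let $\xi$ be a random variable with a bounded density, whose essential supremum is $\rho$. We call $\xi$ *efficiently samplable* if $\lfloor2^k\xi\rfloor$ can be sampled within total variation distance $2^{-k}$ in time polynomial in $k$. Gaussian and uniform variables with rational parameters are examples.

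A *$\xi$-instance* is an instance of (BQP) on $\{-1,1\}^n$ in which $A$ is rational with zero diagonal and $a_i=\bar a_i+\xi_i$. Here $\bar a$ is rational and the $\xi_i$ are independent copies of $\xi$. Thus $\kappa=2\rho\max_j\sum_i|a_{ij}|$. An algorithm is given $A$ and $\bar a$, and may read the binary digits of the $\xi_i$.

We use the following consequence of the APX-hardness of max-cut in graphs of maximum degree three [18]. There is $\eta_0>0$ such that, in such graphs with $N$ vertices, it is NP-hard to find a cut within $\eta_0N$ edges of the maximum.

**Theorem 5.1.** *Let $\xi$ be efficiently samplable with a bounded density, and let $\kappa_0>1$. There are constants $\Delta$ and $\eta>0$ with the following property. Consider the $\xi$-instances with $\kappa\le\kappa_0$ and at most $\Delta$ non-zero entries in each row of $A$. Suppose that a randomized polynomial-time algorithm, on every such instance, returns a feasible point within $\eta n$ of the optimal value with probability at least $n^{-O(1)}$. Then NP = RP. The same holds with $[-1,1]^n$ as the feasible set.*

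*Proof* Since the diagonal is zero, a point of the box can be rounded to a vertex without increasing $f$. So it suffices to treat binary constraints.

*Step 1: a double well.* Choose a rational $\beta$ with $1<2\rho\beta<\kappa_0$. For $t_0\in\mathbb R$ let

$$F(t)=\mathbb P(|\xi-t_0|\le t),\qquad G(s)=\tfrac12\beta s^2-\int_0^{\beta|s|}F(t)\,dt.$$

By Lebesgue's differentiation theorem, there is $t_0$ with $\lim_{t\downarrow0}F(t)/t>1/\beta$. Then $G$ takes a negative value. This persists under small changes of $t_0$, so we fix a rational $t_0$ for which $G$ takes a negative value.

The function $G$ is even, $G(0)=0$, and $G'(s)=\beta(s-F(\beta s))$ for $s>0$. Let $G_*$ be its minimum and $s_*$ its largest minimizer. Then

$$0<s_*\le1,\qquad s_*=F(\beta s_*).$$

Put $\gamma=\eta_0s_*^2/6$. Choose a rational $\varepsilon\in(0,1]$ such that

$$2\rho(\beta+3\varepsilon)\le\kappa_0,\qquad3\varepsilon\le\min\{G(s)-G_*:|s|\ge s_*+\gamma\}. \tag{13}$$

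*Step 2: the instance.* Take a graph on $[N]$ with edge set $E$ and maximum degree three. Put $W(s)=\sum_{\{p,p'\}\in E}s_ps_{p'}$, and let $W_*$ be its minimum on $\{-1,1\}^N$. On that set, $W$ equals $|E|$ minus twice the size of the corresponding cut. Also,

$$|W(s)-W(s')|\le3\sum_p|s_p-s'_p|,\qquad\forall s,s'\in[-1,1]^N. \tag{14}$$

Let $m$ be an even constant, chosen below. Use $n=mN$ variables $x_{pk}$, with $p\in[N]$ and $k\in[m]$. Put $y_{pk}=(-1)^kx_{pk}$ and $s_p=\frac1m\sum_ky_{pk}$. Define

$$f(x)=\sum_{p,k}(\xi_{pk}-t_0)x_{pk}-\frac{\beta m}2\sum_ps_p^2+\varepsilon mW(s_1,\dots,s_N).$$

The terms in $x_{pk}^2$ are constant on the feasible set, and deleting them gives a $\xi$-instance. Each row of its Hessian has at most $\Delta:=4m$ non-zero entries and absolute sum at most $\beta+3\varepsilon$. By (13), $\kappa\le\kappa_0$.

*Step 3: a single group of variables.* Put $\chi_{pk}=(-1)^k(\xi_{pk}-t_0)$. Up to a term independent of $x$, the function $f/m$ equals

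$$\Psi(x)=\sum_p\psi_p+\varepsilon W(s_1,\dots,s_N),\qquad\psi_p=\frac1m\sum_k\big(\chi_{pk}y_{pk}+|\chi_{pk}|\big)-\tfrac12\beta s_p^2.$$

For real $s$ define

$$G_p(s)=\tfrac12\beta s^2-\frac1m\sum_k\big(|\chi_{pk}-\beta s|-|\chi_{pk}|\big),\qquad S_p(s)=\frac1m\sum_k\operatorname{sign}(\beta s-\chi_{pk}),$$

where $\operatorname{sign}0=1$. For every $s$ we have the identity

$$\psi_p=\frac1m\sum_k\big((\chi_{pk}-\beta s)y_{pk}+|\chi_{pk}|\big)+\tfrac12\beta s^2-\tfrac12\beta(s-s_p)^2.$$

It has two consequences.

(i) Always $\psi_p\ge G_p(s_p)$.

(ii) The choice $y_{pk}=\operatorname{sign}(\beta s-\chi_{pk})$ gives $\psi_p\le G_p(s)$ and $s_p=S_p(s)$.

Half of the $\chi_{pk}$ are distributed as $\xi-t_0$ and half as $t_0-\xi$. Since $\frac12(|\chi-t|+|\chi+t|)-|\chi|=\max\{0,|t|-|\chi|\}$, it follows that $\mathbb EG_p(s)=G(s)$. Likewise $\mathbb ES_p(\pm s_*)=\pm F(\beta s_*)=\pm s_*$. Let

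$$d_p=\max\Big\{\sup_{|s|\le1}|G_p(s)-G(s)|,\ |S_p(s_*)-s_*|,\ |S_p(-s_*)+s_*|\Big\}.$$

The $d_p$ are independent, identically distributed and bounded by $2\beta+2$. The functions $G_p-G$ are $2\beta$-Lipschitz. So the law of large numbers gives $\mathbb Ed_p\to0$ as $m\to\infty$. Fix $m$ with $\mathbb Ed_p\le\varepsilon\gamma/2$. By Hoeffding's inequality,

$$\sum_pd_p\le\varepsilon\gamma N \tag{15}$$

except with probability exponentially small in $N$.

*Step 4: recovering a cut.* Assume (15). Take $\varsigma\in\{-1,1\}^N$ with $W(\varsigma)=W_*$, and apply (ii) in group $p$ with $s=\varsigma_ps_*$. By (14) and (15),

$$\min\Psi\le NG_*+\varepsilon s_*^2W_*+4\varepsilon\gamma N.$$

For any feasible $x$, let $\hat s_p$ be the projection of $s_p$ onto $[-s_*,s_*]$. By (13),

$$G(s_p)-3\varepsilon|s_p-\hat s_p|\ge G_*-3\varepsilon\gamma.$$

Together with (i), (14) and (15), this gives

$$\Psi(x)\ge NG_*+\varepsilon W(\hat s)-4\varepsilon\gamma N.$$

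Put $\eta=\varepsilon\gamma$. If $f(x)\le\min f+\eta n$, the two estimates yield

$$W(\hat s/s_*)\le W_*+9\gamma N/s_*^2.$$

Each $s_p$ takes one of $m+1$ values. So a fixed finite table provides rational approximations in $[-1,1]$ to the numbers $\hat s_p/s_*$, with error at most $\gamma$. Since $W$ is affine in each coordinate, these can be rounded to $\pm1$ without increasing $W$. The resulting vector has $W\le W_*+12\gamma N/s_*^2$. Its cut is therefore within $\eta_0N$ edges of the maximum.

Finally, sample the noise to polynomially many digits and run the assumed algorithm. The sampling error and the failure probability of (15) are exponentially small. So each trial produces such a cut with inverse polynomial probability. Repeat polynomially many times and keep the best cut. This shows that NP $\subseteq$ BPP, which implies NP = RP. □

## 6 Conclusion and future work

For bivalent quadratic programs with independent random linear coefficients of bounded density, the worst-case complexity over all Hessians changes at $\kappa=1$, provided NP ≠ RP. For fixed $\kappa$ below this value, subgradients with blocks of logarithmic size characterize global optimality and can be found in polynomial time, both with high probability. Above it, even approximate minimization is hard.

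The value $\kappa=1$ itself is not settled. We also do not know whether the exponent in Theorem 4.1 can be made independent of $\mu$, or whether the expected running time can be made polynomial. For box constraints with positive diagonal entries, minimizers may have interior coordinates, and Lemma 2.2 no longer applies. Whether the same threshold holds in that case remains open.

## References

1. Beck, A., Teboulle, M.: Global optimality conditions for quadratic optimization problems with binary constraints. SIAM J. Optim. **11**, 179–188 (2000)
2. Jeyakumar, V., Rubinov, A.M., Wu, Z.Y.: Sufficient global optimality conditions for non-convex quadratic minimization problems with box constraints. J. Glob. Optim. **36**, 471–481 (2006)
3. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
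5. Gamarnik, D., Goldberg, D.A., Weber, T.: Correlation decay in random decision networks. Math. Oper. Res. **39**, 229–261 (2014); arXiv:0912.0338
6. Helmuth, T., Lee, H., Perkins, W., Ravichandran, M., Wu, Q.: Approximation algorithms for the random-field Ising model. arXiv:2108.11889 (2021)
7. Zintchenko, I., Hastings, M.B., Troyer, M.: From local to global ground states in Ising spin glasses. arXiv:1408.1901 (2014)
8. Leung, M.P.: Equilibrium computation in discrete network games. Quant. Econ. **11**, 1325–1347 (2020)
9. Hammer, P.L., Hansen, P., Simeone, B.: Roof duality, complementation and persistency in quadratic 0–1 optimization. Math. Program. **28**, 121–155 (1984)
10. Pardalos, P.M., Rodgers, G.P.: Computational aspects of a branch and bound algorithm for quadratic zero-one programming. Computing **45**, 131–144 (1990)
11. Boros, E., Hammer, P.L.: Pseudo-Boolean optimization. Discrete Appl. Math. **123**, 155–225 (2002)
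12. Swoboda, P., Shekhovtsov, A., Kappes, J.H., Schnörr, C., Savchynskyy, B.: Partial optimality by pruning for MAP-inference with general graphical models. IEEE Trans. Pattern Anal. Mach. Intell. **38**, 1370–1382 (2016)
13. Aizenman, M., Newman, C.M.: Tree graph inequalities and critical behavior in percolation models. J. Stat. Phys. **36**, 107–143 (1984)
14. Weitz, D.: Counting independent sets up to the tree threshold. In: Proc. 38th ACM Symposium on Theory of Computing, pp. 140–149 (2006)
15. Sly, A.: Computational transition at the uniqueness threshold. In: Proc. 51st IEEE Symposium on Foundations of Computer Science, pp. 287–296 (2010)
16. Galanis, A., Kalavasis, A., Kandiros, A.V.: On sampling from Ising models with spectral constraints. arXiv:2407.07645 (2024)
17. Schneider, T., Pytte, E.: Random-field instability of the ferromagnetic state. Phys. Rev. B **15**, 1519–1522 (1977)
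18. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theor. Comput. Sci. **237**, 123–134 (2000)
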